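# Almost Global Contraction of Attitude Kinematics: A Sharp Threshold for Rigid-Body Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of $\mathrm{SO}(3)$ an angular-velocity feedback can contract in a prescribed left-invariant metric. Let $\lambda_1\le\lambda_2\le\lambda_3$ be the eigenvalues of the metric. When they are the moments of inertia of a rigid body, that is, when $\lambda_3\le\lambda_1+\lambda_2$, we prove that contraction at every attitude other than the half-turns is possible if and only if
$$4(\lambda_2-\lambda_1)(\lambda_3-\lambda_1)\le\lambda_2\lambda_3 .$$
Sufficiency comes from an explicit analytic feedback. Necessity holds for every left-invariant metric and comes from a closed geodesic that avoids the half-turns. For every axisymmetric metric, we find the exact rotation angle up to which contraction is possible. We also show that gradient feedback can contract at all attitudes other than the half-turns only in a bi-invariant metric. After a shift of the velocity coordinate, the explicit rigid-body feedback yields exponentially shrinking enclosures of reachable sets under torque control.

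## 1. Introduction

Contraction theory bounds the distance between trajectories by a pointwise inequality [1], [2]. Xu, Jafarpour, Zhao, Shi and Chen [3] use it to enclose the reachable sets of attitude control systems. They measure attitude with a left-invariant metric $\mathbb G_Q$, treat the matrix $Q$ as a design variable, and display the enclosures in exponential charts. Each chart covers all of $\mathrm{SO}(3)$ except the half-turns from its center. Their enclosures are allowed to grow. To obtain shrinking ones from large initial errors, one needs to know whether these two objects are compatible: *for which $Q$ can some feedback contract a whole exponential chart in the metric $\mathbb G_Q$?*

Earlier results do not decide this. Topology excludes contraction on all of $\mathrm{SO}(3)$ [2], [4], but the chart is contractible. The closest work is by Harapanahalli and Coogan [5], who ask which subsets of a homogeneous space can be contraction regions for an invariant metric. On a Lie group, their theorem excludes sets that contain a coset of a circle subgroup. Every such coset in $\mathrm{SO}(3)$ meets the half-turns, so the chart passes this test for every $Q$.

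On the positive side, the gradient flow of the squared distance contracts on a ball whose size is controlled by curvature and injectivity radius [6], [7]. For the bi-invariant metric, the usual quaternion feedback contracts the whole chart. The designs in [8], [9] search for a metric together with a controller, rather than determine what a given metric permits.

In this paper, we show that the relevant quantity is
$$\nu=\sqrt{\Big(1-\frac{\lambda_1}{\lambda_2}\Big)\Big(1-\frac{\lambda_1}{\lambda_3}\Big)} . \tag{1}$$
For a free body spinning about its axis of least inertia, $\nu$ is the ratio of the body-frame nutation frequency to the spin rate.

- If $\nu>1/2$, no feedback contracts the chart.
- If $\nu\le1/2$ and $Q$ is the inertia matrix of a rigid body, an explicit feedback does.
- For arbitrary positive definite $Q$, the condition $\nu\le1/4$ suffices.
- For axisymmetric $Q$, the only restricted case is $\lambda_2=\lambda_3>2\lambda_1$. There, contraction is possible up to the angle $\arccos\big(-\lambda_1/(\lambda_2-\lambda_1)\big)$ and no further.

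Unless $Q$ is a multiple of the identity, a feedback that contracts the chart cannot be a $\mathbb G_Q$-gradient.

Section 2 fixes notation and states the problem. Section 3 proves the obstructions. Section 4 constructs the feedback laws and collects the main theorem. Section 5 treats torque control and reachable sets, and Section 6 gives examples. Two computations are placed in the appendices.

## 2. Preliminaries and Problem Formulation

Vectors in $\mathbb R^3$ are bold, and $\hat{\boldsymbol v}\boldsymbol w=\boldsymbol v\times\boldsymbol w$. For the complex numbers $p$ and $\mu$ below, the subscripts $r$ and $i$ denote real and imaginary parts. Feedback laws are smooth.

### 2.1 Left-invariant metrics and the exp chart

For $Q\succ0$, the metric $\mathbb G_Q$ is $\langle R\hat{\boldsymbol\alpha},R\hat{\boldsymbol\beta}\rangle=\boldsymbol\alpha^\top Q\boldsymbol\beta$. We call it a *rigid-body metric* if $\lambda_3\le\lambda_1+\lambda_2$. This inequality characterizes the inertia matrices of mass distributions.

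Scaling $Q$, or conjugating $R$ by a fixed rotation, does not affect our questions. In all proofs we therefore take $Q=\operatorname{diag}(1,\lambda_2,\lambda_3)$ and set
$$k=\frac1{1-\nu^2}=\frac{\lambda_2\lambda_3}{\lambda_2+\lambda_3-1}\in[1,\lambda_2],\qquad \varepsilon=k-1 .$$
Thus $\nu\le1/2$ means $\varepsilon\le1/3$.

The *exp chart* is $\mathcal X=\{R:\operatorname{tr}R\ne-1\}$. The other charts in [3] are left translates of it and hence isometric to it. We identify $\mathcal X$ with the unit quaternions $(q_0,\boldsymbol q)$ with $q_0>0$. For $0<\theta<\pi$, the rotations through an angle of at most $\theta$ form the compact set
$$\mathcal U_\theta=\{q_0\ge\cos(\theta/2)\}.$$

The geodesics of $\mathbb G_Q$ are the motions of the Euler top:
$$\dot q_0=-\tfrac12\boldsymbol q^\top\boldsymbol\omega,\qquad \dot{\boldsymbol q}=\tfrac12(q_0\boldsymbol\omega+\boldsymbol q\times\boldsymbol\omega),\qquad Q\dot{\boldsymbol\omega}=Q\boldsymbol\omega\times\boldsymbol\omega. \tag{2}$$

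### 2.2 Complex form of the geodesic equations

For the attitude, write
$$x=q_0,\quad y=q_1,\quad \zeta=x-iy,\quad \eta=q_2+iq_3,\quad \rho=|\eta|^2=1-|\zeta|^2 .$$
For the velocity, write
$$s=\omega_1,\quad w=\omega_2+i\omega_3,\quad m=\lambda_2\omega_2+i\lambda_3\omega_3,\quad p=\eta\bar w .$$
Then (2) becomes
$$\dot\zeta=-\tfrac12(is\zeta+\bar p),\qquad \dot\eta=\tfrac12(\bar\zeta w-is\eta), \tag{3}$$
$$\dot s=\operatorname{Im}(\bar mw),\qquad \dot m=-is(m-w),\qquad \dot w=-is(m/k-w). \tag{4}$$
The last equation uses $\lambda_2/k-1=(\lambda_2-1)/\lambda_3$ and $\lambda_3/k-1=(\lambda_3-1)/\lambda_2$.

By keeping both $m$ and $w$, we obtain equations that depend on $Q$ only through $k$. They are also symmetric under rotation about the first axis, even when the body is not.

Define $\mu$ by $\bar m=\mu\bar w$, with $\mu=\lambda_2$ when $w=0$. Since $\mu|w|^2=\bar mw$,
$$\lambda_2\le\mu_r\le\lambda_3,\qquad |\mu_i|\le\tfrac12(\lambda_3-\lambda_2). \tag{5}$$

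### 2.3 Problem formulation

A feedback $\boldsymbol\omega=\boldsymbol u(R)$ for the kinematics $\dot R=R\hat{\boldsymbol\omega}$ defines the vector field $X(R)=R\hat{\boldsymbol u}(R)$. Every vector field has this form. Let $\nabla$ be the Levi-Civita connection.

**Definition 1 (Contraction radius).** A vector field $X$ defined near a set $\mathcal U$ is *contracting on* $\mathcal U$ if $\langle\nabla_vX,v\rangle<0$ for every nonzero tangent vector $v$ at every point of $\mathcal U$. The *contraction radius* $\theta^*(Q)$ is the supremum of the angles $\theta<\pi$ for which some feedback is contracting on $\mathcal U_\theta$ in the metric $\mathbb G_Q$.

On a compact set, contraction gives a rate $c>0$ with $\langle\nabla_vX,v\rangle\le-c\langle v,v\rangle$. We do not require one rate for the whole open chart. Our problem is to decide when $\theta^*(Q)=\pi$.

We use the standard geodesic description of contraction; see [10] and, for closed geodesics, [5].

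**Lemma 2 (Geodesic test).** *Let $F=-\boldsymbol\omega^\top Q\boldsymbol u(R)$, and let $\dot F$ be its derivative along (2). Then $\langle\nabla_vX,v\rangle=-\dot F$ for $v=R\hat{\boldsymbol\omega}$. In particular, no feedback is contracting on a set that contains a nonconstant closed geodesic.*

**Proof.** Along a geodesic $\gamma$ we have $F=-\langle X,\dot\gamma\rangle$ and $\nabla_{\dot\gamma}\dot\gamma=0$. Along a closed geodesic, $F$ is periodic and so cannot be strictly increasing. ∎

## 3. Obstructions to Contraction

### 3.1 A closed geodesic inside the chart

We use the classical reduction of the Euler top to quadratures [11]. The task is to choose an orbit that closes up and to control its phase.

**Proposition 3 (Trapped free motion).** *Let $Q\succ0$ satisfy $\nu>1/2$. Then $\mathcal X$ contains a nonconstant closed geodesic, and hence $\theta^*(Q)<\pi$. If $\lambda_2=\lambda_3$, this geodesic has the constant rotation angle $\arccos\big(-\lambda_1/(\lambda_2-\lambda_1)\big)$.*

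**Proof.** Put $\beta_j=1-1/\lambda_j$, so that $0<\beta_2\le\beta_3<1$ and $\nu^2=\beta_2\beta_3$. For $0<\delta<\beta_2$, define
$$Z(\vartheta)=\frac{\cos^2\vartheta}{\beta_2}+\frac{\sin^2\vartheta}{\beta_3}>1,\qquad s=\sqrt{1-\delta Z},\qquad m=\sqrt\delta\Big(\frac{\cos\vartheta}{\sqrt{\beta_2}}-i\frac{\sin\vartheta}{\sqrt{\beta_3}}\Big).$$
With $\dot\vartheta=\nu s$, these solve (4). They satisfy $0<s<1$, $|m|^2=1-s^2$ and $\operatorname{Re}(\bar mw)=1-s^2-\delta$.

Next set
$$\zeta=\sqrt{\tfrac{1-s}2}\,e^{i\chi},\qquad \eta=\frac{im}{2\zeta}.$$
Then $|\eta|^2=(1+s)/2$, so $(\zeta,\eta)$ is a unit quaternion. The first equation of (3) reads
$$\frac{\dot\zeta}{\zeta}=-\frac{is}2+\frac{i\bar mw}{2(1-s)}.$$
Its real part holds by (4). Its imaginary part is $\dot\chi=\frac12-\frac{\delta}{2(1-s)}$, or equivalently
$$\frac{d\chi}{d\vartheta}=\frac{Z-1}{2\nu sZ}-\frac1{2\nu Z}. \tag{6}$$
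Define $\chi$ by (6) and $\chi(0)=0$. Given the first equation of (3), the second is equivalent to $\frac d{dt}(\zeta\eta)=\frac s2(m-w)$. This holds because $\zeta\eta=im/2$. We have therefore constructed a geodesic.

Let $\Delta(\delta)=\chi(\pi/2)$. Since $\int_0^{\pi/2}d\vartheta/Z=\pi\nu/2$,
$$\lim_{\delta\downarrow0}\Delta(\delta)=\frac{\pi(1-2\nu)}{4\nu}<0 .$$
As $\delta\uparrow\beta_2$, the function $s$ decreases to $\sqrt{1-\beta_2/\beta_3}\,|\sin\vartheta|$, so $\Delta(\delta)\to+\infty$. Choose $\delta$ with $\Delta(\delta)=0$. The right side of (6) is even and $\pi$-periodic. Hence $\chi$ is odd and $\pi$-periodic, and the geodesic is closed.

The first term in (6) is positive, and $1/(2\nu Z)$ has integral $\pi/4$ over $[0,\pi/2]$. Integrating forward from $0$ gives $\chi>-\pi/4$ on this interval. Integrating backward from $\pi/2$ gives $\chi<\pi/4$. Thus $q_0=|\zeta|\cos\chi>0$ along the whole geodesic. By compactness it lies in some $\mathcal U_\theta$, and Lemma 2 applies.

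If $\lambda_2=\lambda_3$, the right side of (6) is constant and therefore zero. This gives $\chi=0$ and $s=Z-1=1/(\lambda_2-1)$. The rotation angle has cosine $2q_0^2-1=-s$. ∎

In the axisymmetric case, this geodesic is a classical coning motion.

### 3.2 Gradient feedback

The field $-\operatorname{grad}f$ is contracting exactly where $\operatorname{Hess}f\succ0$. For $Q=I$, the function $f=-q_0$ has this property on all of $\mathcal X$. Any anisotropy rules out such a function.

The reason is that the half-turns form a minimal surface in every left-invariant metric [12], [13]. We push this surface into the chart while keeping it saddle-shaped, and then apply the maximum principle.

**Proposition 4 (No convex error function).** *If $Q$ is not a multiple of $I$, there is $\theta<\pi$ such that no $C^2$ function has a positive definite $\mathbb G_Q$-Hessian on $\mathcal U_\theta$.*

**Proof.** Lift the metric to $S^3$. At a point of $\Sigma=\{q_0=0\}$, the tangent plane is $\boldsymbol q^\top\boldsymbol\omega=0$. By (2), the Hessian of $q_0$ there is $-\frac12\mathcal H$, where
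$$\mathcal H(\boldsymbol\omega)=\boldsymbol q^\top Q^{-1}(Q\boldsymbol\omega\times\boldsymbol\omega)=\sum\kappa_iq_i\omega_j\omega_l,\qquad \kappa_i=\frac{\lambda_j-\lambda_l}{\lambda_i},$$
and $(i,j,l)$ runs over the cyclic permutations of $(1,2,3)$.

This form has zero $Q$-trace and vanishes on the normal vector $Q^{-1}\boldsymbol q$. Its restriction to the tangent plane is therefore trace-free, and so is either indefinite or zero. Every great sphere is a left translate of $\Sigma$ and has the same property.

The restriction is zero at only finitely many points. Indeed, at such a point $\mathcal H=(\boldsymbol q^\top\boldsymbol\omega)(\boldsymbol n^\top\boldsymbol\omega)$ for some $\boldsymbol n$, and comparing squares gives $q_in_i=0$ for all $i$. At most one $\kappa_i$ vanishes, so some $q_i$ must be zero. If exactly one is, comparing the mixed terms gives $\kappa_jq_j^2=\kappa_lq_l^2$, which has finitely many solutions on the circle $q_i=0$. Only six points have two vanishing coordinates.

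Choose a smooth positive function $V$ on $S^3$ that agrees, near each of these exceptional points, with a linear function on $\mathbb R^4$. For small $\delta>0$, the zero set $\Sigma_\delta$ of $G=q_0-\delta V$ is a compact regular surface in $\{q_0>0\}$. Near the exceptional points it is part of a great sphere. Elsewhere, $\operatorname{Hess}G$ remains indefinite on its tangent planes, by compactness. Thus every tangent plane of $\Sigma_\delta$ contains a vector $v\ne0$ with $\operatorname{Hess}G(v,v)=0$.

Take $\theta<\pi$ such that $\Sigma_\delta$ lies in the interior of $\mathcal U_\theta$. At a maximum point of $f|_{\Sigma_\delta}$, we have $df=\Lambda\,dG$ for some $\Lambda$, and $\operatorname{Hess}f-\Lambda\operatorname{Hess}G\preceq0$ on the tangent plane. Hence $\operatorname{Hess}f(v,v)\le0$. ∎

## 4. Contracting Feedback on the Exp Chart

### 4.1 A family of feedback laws

Given a real function $\varphi$ and complex functions $A,B$ of $(x,y)$, consider
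$$\boldsymbol u=-\Big[\varphi,\ \ \operatorname{Re}\big(\eta(A+B/\lambda_2)\big),\ \ \operatorname{Im}\big(\eta(A+B/\lambda_3)\big)\Big]^\top. \tag{7}$$
The function in Lemma 2 is then $F=\varphi s+\operatorname{Re}(A\eta\bar m+B\eta\bar w)$. By (3) and (4),
$$2\tfrac d{dt}(\eta\bar m)=\mu\bar\zeta|w|^2+isp(\mu-2),\qquad 2\tfrac d{dt}(\eta\bar w)=\bar\zeta|w|^2+isp(2\mu/k-3).$$
Therefore
$$\begin{aligned}2\dot F={}&2\dot\varphi s+2\varphi\mu_i|w|^2+2\operatorname{Re}\big[(\mu\dot A+\dot B)p\big]\\&+\operatorname{Re}\big[isp\big((\mu-2)A+(2\mu/k-3)B\big)\big]+|w|^2\operatorname{Re}\big[\bar\zeta(\mu A+B)\big].\end{aligned} \tag{8}$$

### 4.2 Rigid-body metrics

The tangential divergence of a vector field integrates to zero over a closed minimal surface. A contracting field that is smooth on the closed hemisphere must therefore preserve lengths along $\Sigma$ to first order. This suggests choosing $\varphi,A,B$ so that $\dot F$ is divisible by $x$.

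With $N=1+\varepsilon y^2$, and with primes denoting $d/dy$, we take
$$a=\frac{1+2\varepsilon y^2}{N^{1/2}},\qquad b=-\frac{k}{2N^{3/2}},$$
$$A=a+ixa',\qquad B=b+ixb',\qquad \varphi=\tfrac12\big(ya-(\rho-x^2)a'\big). \tag{9}$$

**Theorem 5 (Contraction up to the threshold).** *Let $\mathbb G_Q$ be a rigid-body metric with $\nu\le1/2$. Then the analytic feedback (7), (9) is contracting on $\mathcal X$. Along its trajectories,*
$$\dot q_0\ge\tfrac3{16}(1-q_0^2). \tag{10}$$
*Hence every $\mathcal U_\theta$ is forward invariant, and every trajectory in $\mathcal X$ converges to $I$.*

**Proof.** Put
$$\sigma_1=sx,\qquad\sigma_2=sy,\qquad \ell=2k-\mu_r,\qquad M=\frac{5k}{2N}-\ell .$$
Substituting (9) into (8), as carried out in Appendix A, gives
$$\begin{aligned}\frac{2N^{5/2}}x\dot F={}&(1-3\varepsilon)\Big[\tfrac12s^2+\big(\tfrac32-\ell\big)|w|^2\Big]\\&+3\varepsilon\Big[\Phi+\big((2-\ell)(x^2+y^2)-\tfrac13\ell y^2\big)|w|^2\Big],\end{aligned} \tag{11}$$
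where
$$\Phi=\sigma_1^2+\tfrac23\sigma_2^2+\ell\sigma_2p_r-(1+M)\sigma_1p_i+Mp_i^2-\mu_i(\sigma_1p_r-\sigma_2p_i-p_rp_i)+(2-\ell)|p|^2 .$$

We first bound the coefficients. The rigid-body inequality $\lambda_3\le\lambda_2+1$ gives
$$2k-\lambda_3=\frac{\lambda_3(\lambda_2+1-\lambda_3)}{\lambda_2+\lambda_3-1}\ge0,\qquad \lambda_2-(2k-1)=\frac{(\lambda_2-1)(\lambda_2+1-\lambda_3)}{\lambda_2+\lambda_3-1}\ge0 .$$
Together with (5) and $1\le N\le k\le4/3$, this yields
$$0\le\ell\le1,\qquad|\mu_i|\le\tfrac12,\qquad 0<M-1\le\tfrac73-\ell .$$

Completing two squares, we obtain
$$\Phi=\Big(\sigma_1-\frac{(1+M)p_i+\mu_ip_r}2\Big)^2+\frac23\Big(\sigma_2+\frac34(\ell p_r+\mu_ip_i)\Big)^2+c_{11}p_r^2-c_{12}p_rp_i+c_{22}p_i^2,$$
with
$$\begin{aligned}
c_{11}&=2-\ell-\tfrac14\mu_i^2-\tfrac38\ell^2\ge\tfrac9{16},\\
c_{22}&=2-\ell-\tfrac14(M-1)^2-\tfrac38\mu_i^2\ge\tfrac59-\tfrac3{32}>\tfrac49,\\
c_{12}&=\mu_i\big(\tfrac12(M-1)+\tfrac34\ell\big),\qquad|c_{12}|\le\tfrac{17}{24}.
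\end{aligned}$$
For $c_{22}$ we used that $2-\ell-\frac14(\frac73-\ell)^2$ is concave in $\ell$, with endpoint values $23/36$ and $5/9$. Since $c_{12}^2<1<4c_{11}c_{22}$, the form $\Phi$ is positive definite in $(\sigma_1,\sigma_2,p_r,p_i)$.

The first bracket in (11) is at least $\frac12\|\boldsymbol\omega\|^2$. The second is at least $\Phi+x^2|w|^2$, which is positive when $x>0$ and $\boldsymbol\omega\ne0$. Since $0\le3\varepsilon\le1$, we conclude that $\dot F>0$. Lemma 2 gives contraction.

It remains to prove (10). In closed loop,
$$2\dot q_0=-\boldsymbol q^\top\boldsymbol u=y\varphi+a\rho+b\Big(\frac{q_2^2}{\lambda_2}+\frac{q_3^2}{\lambda_3}\Big)+xb'q_2q_3\Big(\frac1{\lambda_3}-\frac1{\lambda_2}\Big).$$
The derivatives of $a$ and $b$ are listed in (15). Since $ya'\ge0$, the first term is at least $\frac12(y^2a-\rho ya')$. Since $\lambda_2,\lambda_3\ge k$, the third is at least $\rho b/k=-\frac12\rho(a-ya')$. The last has absolute value at most $\frac34\varepsilon|xy|\rho\le\rho/8$. Using $a\ge1$, we get
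$$2\dot q_0\ge\tfrac12a(y^2+\rho)-\tfrac18\rho\ge\tfrac38(1-x^2).\qquad∎$$

For $\nu<1/2$, equation (11) also gives an explicit rate on $\mathcal U_\theta$:
$$c=\frac{\lambda_1}{4\lambda_3}(1-4\nu^2)(1-\nu^2)^{3/2}\cos\frac\theta2 .$$

### 4.3 Arbitrary left-invariant metrics

Without the rigid-body inequality, $\mu$ is not bounded uniformly in $Q$. Taking $A$ and $B$ holomorphic in $\zeta$ reduces all terms of (8) that contain $\mu$ to a single one, which is positive when $\varepsilon$ is small.

**Proposition 6 (Contraction for small $\nu$).** *If $Q\succ0$ and $\nu\le1/4$, some analytic feedback is contracting on $\mathcal X$.*

**Proof.** See Appendix B. ∎

### 4.4 The contraction radius

**Theorem 7 (Sharp threshold and exact radius).**

1. *For a rigid-body metric, the following are equivalent:*
   - *some feedback is contracting on $\mathcal X$;*
   - $\theta^*(Q)=\pi$;
   - $4(\lambda_2-\lambda_1)(\lambda_3-\lambda_1)\le\lambda_2\lambda_3$.
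2. *For every $Q\succ0$ with a repeated eigenvalue,*
$$\theta^*(Q)=\begin{cases}\arccos\Big(-\dfrac{\lambda_1}{\lambda_2-\lambda_1}\Big),&\lambda_2=\lambda_3>2\lambda_1,\\[2mm] \pi,&\text{otherwise.}\end{cases}$$

**Proof.** Part 1 combines Proposition 3 and Theorem 5.

For part 2, normalize $\lambda_1=1$. If $\lambda_2=1$, then $\nu=0$ and Proposition 6 applies. If $\lambda_2=\lambda_3\le2$, Theorem 5 applies.

Now let $\lambda_2=\lambda_3=\lambda>2$. Proposition 3 gives the upper bound. For the lower bound, put $\gamma=1-2/\lambda$ and take $\varphi=\gamma y$, $A=0$ and $B=1$. This is the weighted quaternion feedback
$$\boldsymbol u=-\lambda^{-1}\big[(\lambda-2)q_1,\ q_2,\ q_3\big]^\top. \tag{12}$$
Here $\mu=\lambda$ and $2\mu/k-3=\gamma$, so (8) becomes
$$2\dot F=\gamma xs^2-2\gamma sp_i+x|w|^2 .$$
Since $p_i^2\le(1-x^2)|w|^2$, this form is positive definite whenever $x^2>\gamma(1-x^2)$. That inequality is equivalent to $2x^2-1>-1/(\lambda-1)$, and $2x^2-1$ is the cosine of the rotation angle. ∎

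## 5. Reachability under Torque Control

Consider the system studied in [3],
$$\dot R=R\hat{\boldsymbol\omega},\qquad J\dot{\boldsymbol\omega}=-\hat{\boldsymbol\omega}J\boldsymbol\omega+\boldsymbol\tau .$$
The metric there is $\mathbb G_Q\times\mathbb G_P$, where $\mathbb G_P$ is the constant metric on $\mathbb R^3$ given by $P\succ0$. The matrices $J$ and $Q$ need not be related.

In the coordinates $(R,\boldsymbol\omega)$, this metric never certifies decay. The matrix inequality of [3] for a growth exponent $c$ contains the block $\hat{\boldsymbol\omega}Q-Q\hat{\boldsymbol\omega}-2cQ\preceq0$. Multiplying by $Q^{-1}$ and taking the trace gives $c\ge0$.

We therefore shift the velocity, as in backstepping [14]. For a feedback $\boldsymbol u$ and gains $g,K>0$, let $\boldsymbol e=\boldsymbol\omega-g\boldsymbol u(R)$. The torque $\boldsymbol\tau=\hat{\boldsymbol\omega}J\boldsymbol\omega+J\big(g\,D\boldsymbol u(R)[R\hat{\boldsymbol\omega}]-K\boldsymbol e\big)$ gives
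$$\dot R=R(g\hat{\boldsymbol u}+\hat{\boldsymbol e}),\qquad\dot{\boldsymbol e}=-K\boldsymbol e . \tag{13}$$
We place the product metric on the coordinates $(R,\boldsymbol e)$ and denote its balls by $\mathcal B_{Q\times P}$.

**Corollary 8 (Shrinking enclosures).** *Let $0<\theta<\pi$, $\bar e>0$ and $\mathcal W=\mathcal U_\theta\times\{\|\boldsymbol e\|\le\bar e\}$.*

1. *Some smooth velocity shift and torque make the closed loop contracting on $\mathcal W$ if and only if $\theta<\theta^*(Q)$. In that case, (13) achieves any prescribed rate $c>0$ for suitable $\boldsymbol u$ and all large $g,K$.*
2. *Suppose $\theta<\theta^*(Q)$ and $\boldsymbol u$ is the feedback of Theorem 5 or (12), under the corresponding hypotheses on $Q$. Then for large $g,K$ the set $\mathcal W$ is forward invariant, and the flow $\psi_t$ of (13) satisfies*
$$\psi_t\big(\mathcal B_{Q\times P}(z,r)\big)\subset\mathcal B_{Q\times P}\big(\psi_t(z),re^{-ct}\big),\qquad t\ge0,$$
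*for every ball $\mathcal B_{Q\times P}(z,r)\subset\mathcal W$.*

**Proof.** At $\boldsymbol e=0$, the contraction inequality for tangent vectors $(v,0)$ is exactly the inequality for the kinematic feedback $g\boldsymbol u$, whatever the torque. Contraction on $\mathcal U_\theta$ extends to a slightly larger angle by continuity. This proves necessity.

Conversely, let $X=R\hat{\boldsymbol u}$ be contracting on $\mathcal U_\theta$. On the tangent vector $(v,\boldsymbol\beta)$ with $v=R\hat{\boldsymbol\alpha}$, the contraction form of (13) is
$$g\langle\nabla_vX,v\rangle-\boldsymbol\alpha^\top Q\hat{\boldsymbol e}\boldsymbol\alpha+\boldsymbol\alpha^\top Q\boldsymbol\beta-K\boldsymbol\beta^\top P\boldsymbol\beta . \tag{14}$$
The two middle terms have coefficients that are bounded on $\mathcal W$ and independent of $g$ and $K$. Large gains therefore give the rate $c$.

For both feedback laws in part 2, $\boldsymbol q^\top\boldsymbol u<0$ on $\partial\mathcal U_\theta$. Hence $2\dot q_0=-g\boldsymbol q^\top\boldsymbol u-\boldsymbol q^\top\boldsymbol e>0$ there for large $g$. Since $\|\boldsymbol e\|$ is nonincreasing, $\mathcal W$ is forward invariant. A minimizing geodesic from $z$ to a point of the ball lies in the ball. Its image under the flow stays in $\mathcal W$, so its length decays at rate $c$. ∎

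## 6. Examples

Take $Q$ to be the inertia matrix of a homogeneous rectangular box, so that $\mathbb G_Q$ is its kinetic-energy metric. Theorem 7 gives the following values.

| Sides | Moments, up to scale | $\nu^2$ | $\theta^*(Q)$ |
|---|---|---|---|
| $2\times3\times4$ | $(13,20,25)$ | $21/125$ | $180^\circ$ |
| $2\times2\times3$ | $(8,13,13)$ | $25/169$ | $180^\circ$ |
| $1\times2\times3$ | $(5,10,13)$ | $4/13$ | less than $180^\circ$ |
| $1\times1\times2$ | $(2,5,5)$ | $9/25$ | $\arccos(-2/3)\approx131.8^\circ$ |
| $1\times1\times3$ | $(1,5,5)$ | $16/25$ | $\arccos(-1/4)\approx104.5^\circ$ |

The metric of a homogeneous solid cylinder allows contraction on the whole chart exactly when its length is at most $3/2$ times its diameter. As the cylinder becomes thin, its contraction radius decreases to $90^\circ$. For a homogeneous rectangular plate, the critical aspect ratio is $\sqrt{5/3}$.

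## 7. Conclusion and Future Work

For rigid-body metrics, the exp chart is a contraction region exactly when $\nu\le1/2$. Beyond this value, a periodic free motion inside the chart defeats every feedback. Up to and including it, an explicit feedback succeeds, even though gradient feedback fails for every anisotropic metric.

Two questions remain open here. The first is whether $\theta^*(Q)=\pi$ when $\lambda_3>\lambda_1+\lambda_2$ and $1/4<\nu\le1/2$. The second is the exact value of $\theta^*(Q)$ when the eigenvalues are distinct and $\nu>1/2$.

## References

[1] W. Lohmiller and J.-J. E. Slotine, "On contraction analysis for non-linear systems," *Automatica*, vol. 34, 1998.

[2] J. W. Simpson-Porco and F. Bullo, "Contraction theory on Riemannian manifolds," *Systems & Control Letters*, vol. 65, 2014.

[3] C. Xu, S. Jafarpour, C. Zhao, Z. Shi, and J. Chen, "Geometric reachability for attitude control systems via contraction theory," arXiv:2502.20878, 2025.

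[4] S. P. Bhat and D. S. Bernstein, "A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon," *Systems & Control Letters*, vol. 39, 2000.

[5] A. Harapanahalli and S. Coogan, "A global coordinate-free approach to invariant contraction on homogeneous manifolds," arXiv:2410.15441, 2024.

[6] N. Aghannan and P. Rouchon, "An intrinsic observer for a class of Lagrangian systems," *IEEE Trans. Automatic Control*, vol. 48, 2003.

[7] D. Wu, B. Yi, and A. Rantzer, "Stability analysis of trajectories on manifolds with applications to observer and controller design," arXiv:2306.12256, 2023.

[8] B. Vang, *Attitude Control on Manifolds via Optimization and Contractions with Automatic Gain Tuning*, Ph.D. thesis, Boston University, 2021.

[9] D. Wu, B. Yi, and I. R. Manchester, "Control contraction metrics on Lie groups," arXiv:2403.15264, 2024.

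[10] F. Bullo, P. Cisneros-Velarde, A. Davydov, and S. Jafarpour, "From contraction theory to fixed point algorithms on Riemannian and non-Euclidean spaces," arXiv:2110.03623, 2021.

[11] E. T. Whittaker, *A Treatise on the Analytical Dynamics of Particles and Rigid Bodies*, 4th ed., Cambridge University Press, 1937.

[12] W. H. Meeks III, P. Mira, J. Pérez, and A. Ros, "Constant mean curvature spheres in homogeneous three-spheres," arXiv:1308.2612, 2013.

[13] L. Ambrozio, F. C. Marques, and A. Neves, "Riemannian metrics on the sphere with Zoll families of minimal hypersurfaces," arXiv:2112.01448, 2021.

[14] M. Zamani and P. Tabuada, "Backstepping design for incremental stability," *IEEE Trans. Automatic Control*, vol. 56, 2011.

## Appendix A. Derivation of Identity (11)

Differentiation gives
$$\begin{gathered}
a'=\frac{\varepsilon y(3+2\varepsilon y^2)}{N^{3/2}},\qquad a''=\frac{3\varepsilon}{N^{5/2}},\qquad a-ya'=\frac1{N^{3/2}}=-\frac{2b}k,\\
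b'=\frac{3k\varepsilon y}{2N^{5/2}},\qquad b''=\Big(\frac{5k}{2N}-2k\Big)a''.
\end{gathered} \tag{15}$$
Write $\varphi=\varphi_0+x^2a'$, where $\varphi_0=\frac12\big(ya-(1-y^2)a'\big)$. Then
$$\varphi_0'=2a-\frac{3k}{2N^{5/2}}=2a+3b+yb' .$$
Let $C=\mu a+b$, with $\mu$ held fixed in $C'$ and $C''$. The preceding identities imply
$$(\mu-2)a+(2\mu/k-3)b=yC'-\varphi_0' . \tag{16}$$

By (3), we have $2\dot x=-(\sigma_2+p_r)$, $2\dot y=\sigma_1-p_i$ and $2(\dot y+i\dot x)=s\zeta-i\bar p$. Also $|p|^2=\rho|w|^2$. Using (16) and its $y$-derivative in the fourth term, the five terms of (8) are, in order,
$$\begin{aligned}
&(\varphi_0'+x^2a'')\,s(\sigma_1-p_i)-2xa's(\sigma_2+p_r),\\
&\big(ya-(\rho-x^2)a'\big)\mu_i|w|^2,\\
&\operatorname{Re}[C'\zeta sp]+\rho a'\mu_i|w|^2+x(\sigma_1-p_i)\operatorname{Re}[iC''p],\\
&-\operatorname{Re}[C'\zeta sp]+\varphi_0'sp_i+x\varphi_0''sp_r-x\sigma_2\operatorname{Re}[C''p],\\
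&x|w|^2\operatorname{Re}(C-yC')-(ya+x^2a')\mu_i|w|^2 .
\end{aligned}$$
The terms in $\mu_i|w|^2$, $\operatorname{Re}[C'\zeta sp]$ and $\varphi_0'sp_i$ cancel. What remains is
$$\begin{aligned}\frac{2\dot F}x={}&(\varphi_0'-2ya')s^2+(\varphi_0''-2a')sp_r+a''\sigma_1(\sigma_1-p_i)\\&+\operatorname{Re}\big[C''p\,(i\sigma_1-ip_i-\sigma_2)\big]+|w|^2\operatorname{Re}(C-yC').\end{aligned}$$
The coefficients satisfy
$$\begin{aligned}
N^{5/2}(\varphi_0'-2ya')&=\tfrac12(1-3\varepsilon)+2\varepsilon y^2, & N^{5/2}(\varphi_0''-2a')&=3\varepsilon y(\ell+M),\\
N^{5/2}C''&=3\varepsilon(M+i\mu_i), & N^{5/2}\operatorname{Re}(C-yC')&=\tfrac32k-\ell N .
\end{aligned}$$
Finally, substitute
$$\tfrac32k-\ell N=(1-3\varepsilon)\big(\tfrac32-\ell\big)+3\varepsilon\big(2-\ell-\tfrac13\ell y^2\big),\qquad |w|^2=|p|^2+(x^2+y^2)|w|^2 .$$
This gives (11). ∎

## Appendix B. Proof of Proposition 6

Here $\varepsilon\le1/15$, and primes denote $d/d\zeta$. On the closed unit disc, let
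$$h(\zeta)=\frac{1-2\varepsilon\zeta^2}{\sqrt{1-\varepsilon\zeta^2}},\qquad H=(\zeta h)' .$$
Then
$$h''=-3\varepsilon(1-\varepsilon\zeta^2)^{-5/2},\qquad(1-\varepsilon\zeta^2)h''=3\varepsilon(\zeta h'-h). \tag{17}$$
In (7), take
$$A=h,\qquad B=\tfrac k2(\zeta h'-h),\qquad\varphi=\tfrac12\operatorname{Im}(\bar\zeta h-\rho h')=\tfrac12\operatorname{Im}(\bar\zeta H-h').$$
For a holomorphic function $f$, write $\mathcal Tf=x^{-1}\operatorname{Re}(\bar\zeta f-\rho f')$.

By (3), the terms of (8) that contain $\mu$ sum to
$$\operatorname{Re}\Big[\mu\Big(isp\,(h-\zeta h'+2B/k)+|w|^2(\bar\zeta h-\rho h'-2i\varphi)\Big)\Big]=x\mu_r|w|^2\,\mathcal Th .$$
The other terms sum to $2\dot\varphi s+s\operatorname{Im}[p(2h+3B+\zeta B')]+x|w|^2\mathcal TB$, where
$$4\dot\varphi=sx\,\mathcal T(h-\zeta h')+\operatorname{Im}\big[p\big(\zeta\overline{H'}-\overline{h''}-H\big)\big].$$
By (17), $4h+6B+2\zeta B'-H=\zeta H'+h''$. Consequently,
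$$4\dot F=x\,\mathcal T(h-\zeta h')\,s^2+x\big[k\,\mathcal TH+2(\mu_r-k)\mathcal Th\big]|w|^2+s\operatorname{Im}(p\Gamma), \tag{18}$$
with $\Gamma=2\zeta\operatorname{Re}H'+2i\operatorname{Im}h''$.

We now estimate the coefficients. By (17), $h=1-\sum_{n\ge1}d_n\zeta^{2n}$, where $d_1=3\varepsilon/2$ and each $d_n$ is a positive constant times $\varepsilon^n$. Define
$$S_1=\sum_{n\ge1}(2n+1)2n(2n-1)d_n=-H''(1)=\frac{\varepsilon(9+6\varepsilon)}{(1-\varepsilon)^{7/2}},$$
$$S_2=\sum_{n\ge1}2n(2n-1)(2n-2)d_n=-h'''(1)=\frac{15\varepsilon^2}{(1-\varepsilon)^{7/2}}.$$
The quantities $S_1$, $S_2$ and $S_1-3d_1$ increase with $\varepsilon$. Evaluating them at $\varepsilon=1/15$ gives
$$S_1<0.8,\qquad S_2<0.1,\qquad S_1-3d_1<0.5 .$$

For $x=\operatorname{Re}\zeta>0$, we have the elementary bounds
$$|\operatorname{Re}\zeta^{2n-1}|\le(2n-1)x|\zeta|^{2n-2},\qquad|\operatorname{Im}\zeta^{2n}|\le2nx|\zeta|^{2n-1}. \tag{19}$$
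Now $\mathcal T1=1$ and $\mathcal T\zeta^{2n}=(|\zeta|^2-2n\rho)\,x^{-1}\operatorname{Re}\zeta^{2n-1}$. Hence $-2\le\mathcal T\zeta^2\le1$ and $|\mathcal T\zeta^{2n}|\le2n(2n-1)$. Summing the series term by term shows that each of $\mathcal Th$, $\mathcal TH$ and $\mathcal T(h-\zeta h')$ is at least $1-(S_1-3d_1)>1/2$.

The bounds (19) also give $|\Gamma|\le2x|\zeta|(S_1+S_2)$. Since $2|\zeta||\eta|\le1$, the last term of (18) has absolute value at most $0.9\,x|s||w|$. Finally, $\mu_r\ge\lambda_2\ge k\ge1$. Therefore
$$4\dot F\ge x\big(\tfrac12s^2+\tfrac12|w|^2-0.9\,|s||w|\big)\ge\tfrac1{20}\,x\|\boldsymbol\omega\|^2 ,$$
and Lemma 2 completes the proof. ∎
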